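# Beyond the fourth-root condition: rate-optimal follow-up samples for augmented inference on within-domain Lorenz ordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented two-step estimating equations give a design-based Wilks' theorem when the nuisance functional is estimated faster than $n^{-1/4}$. We determine the cost of dropping this requirement for the income share of the poorest fraction in each of $K$ equal-sized domains. Incomes are bounded, and the domain distributions are close to ones with densities bounded away from zero and infinity. The main sample consists of $n$ PPS draws with replacement, with comparable probabilities and a small sampling fraction. It may be followed by any sequential sample of expected size at most $B=o(n)$ with at most $D$ draws per domain, where $D$ is infinite or lies between $n/K$ and a small fraction of the domain size. For $K\asymp n^\beta$ and $1/2<\beta<1$, the estimating equation with known domain quantiles can be reproduced uniformly to $o_p(n^{-1/2})$ if and only if $B\gg K/\log n$ and $D\gg\sqrt n/\log n$. A self-weighting two-stage follow-up then restores Wilks' theorem. If either quantity is of smaller order than its threshold, no estimator is uniformly root-$n$ consistent. These thresholds follow from matching minimax bounds in $(B,D)$. When domains have at least $n$ units and only $j$ distinct positive follow-up sizes are allowed, the critical first-step exponent is $2^{-j-2}$.

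## 1. Introduction

Household surveys are a principal source of evidence on income inequality, and many inequality measures are finite population parameters that involve an unknown function. Zhao et al. (2020) developed design-based empirical likelihood for such parameters. Zhao and Wu (2023) added an augmentation term that makes the estimating function Neyman orthogonal, as in Chernozhukov et al. (2018) and Bravo et al. (2020). Their estimating equation is asymptotically invariant to the first step. As a result, their generalized empirical likelihood (GEL) ratio has a chi-square limit under single-stage sampling with probability proportional to size (PPS), either with replacement or with a negligible sampling fraction. Their Condition A6 requires a first-step error of order $o_p(n^{-1/4})$.

For independent observations, much is known about this condition. Higher-order corrections relax it when additional structure is available (Robins et al., 2008), possibly at a cost in variance (Escanciano and Terschuur, 2026). Jochmans and Weidner (2018) give bias corrections for many noisy group-level estimates. Lower bounds are known for structure-agnostic estimation (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025) and for least favourable smooth functionals (Koltchinskii and Zhilova, 2018). These results take the sampling scheme as given. A survey statistician can also change the design, so it is natural to ask how small a change suffices.

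This article answers that question for the Lorenz ordinate in Example 2 of Zhao and Wu (2023), with a separate quantile in each of $K$ domains. The parameter is the share of total income received by those who are poor relative to their own area. With $m=n/K$ observations per domain, the first-step error has order $m^{-1/2}$, and the fourth-root condition requires $K=o(\sqrt n)$.

We allow a follow-up sample of expected size at most $B$, with at most $D$ draws per domain. Conditions R1–R4 below require bounded incomes, regular domain distributions, $m\gg\log K$, a main PPS sample with replacement, small sampling fractions, $B=o(n)$ and $D\ge m$. Under these conditions, the minimax error in the invariance property, over all statistics and all sequential follow-up designs, has order
$$
\frac1{\sqrt{s(s+B)}}+\frac1{s+D\log(e+B/D)},\qquad s=m\log\frac{n}{m+B}.
$$
The second term is zero when $D=\infty$. Thus a PPS sample alone must have size $n\gg K^2/\log^2K$ to give invariance, whatever correction is used. Without a cap, a follow-up averaging one draw per domain suffices for every $m\gg\log K$. Those draws are concentrated very unequally on randomly chosen domains, and Theorem 5.1 quantifies the loss from spreading them more evenly.

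Several of the tools are borrowed.

- Unbiased estimation of an approximating polynomial, with its logarithmic gain, comes from Lepski et al. (1999), Cai and Low (2011) and Jiao et al. (2015).
- Telescoping over sample sizes is the multilevel Monte Carlo idea (Giles, 2008). It was applied to optimal values and risk measures by Blanchet and Glynn (2015) and Giles and Haji-Ali (2019).
- Oscillating perturbations are standard in deconvolution lower bounds (Carroll and Hall, 1988).

The closest lower bounds we know for allocating sampling effort concern other problems, namely infinite-dimensional quadrature (Creutzig et al., 2009) and mixtures of separated coins (Lee and Valiant, 2021). Our contribution is a lower bound for every sequential follow-up in the finite population problem, together with a design that matches it with no logarithmic loss.

Section 2 describes the setting, and Section 3 states the main results. Section 4 derives the correction term. Section 5 gives the designs, and Section 6 discusses limitations. Proofs are in the Appendix.

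## 2. Proposed Methods

### 2.1. Preliminaries

The population has $N=KM$ units, divided into $K$ domains of size $M$. Unit $i$ has a known domain label $X_i$ and an unknown income $Z_i\in[0,1]$. Fix $\tau\in(0,1)$. Let $F_{Nk}$ be the distribution function of incomes in domain $k$. The nuisance functional is
$$\varphi_N(k)=\inf\{z:F_{Nk}(z)\ge\tau\},\qquad k=1,\dots,K.$$

Put $a(z,\xi)=\tau\xi-(\xi-z)_+$. The augmented Lorenz estimating function, applied within domains, is
$$
\begin{aligned}
\psi(Z,X,\theta,\varphi)&=Z\{I(Z\le\varphi(X))-\theta\}-\varphi(X)\{I(Z\le\varphi(X))-\tau\}\\
&=a(Z,\varphi(X))-\theta Z .
\end{aligned}
$$
For a distribution function $F$ on $[0,1]$,
$$
\int a(z,\xi)\,dF(z)=\int_0^\xi\{\tau-F(z)\}\,dz. \tag{2.1}
$$
This expression is maximized at the $\tau$-quantile of $F$. With $h(u)=(\tau-u)_+$, its maximum is
$$
A(F)=\int_0^1h(F(z))\,dz=\int_0^\tau F^{-1}(u)\,du .
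$$
The census equation $\sum_{i=1}^N\psi(Z_i,X_i,\theta,\varphi_N)=0$ therefore has the solution
$$
\theta_N=\sum_kA(F_{Nk})\Big/\sum_k\int z\,dF_{Nk}(z).
$$

The main sample $\mathcal S$ consists of $n$ independent draws, each selecting unit $i$ with known probability $\pi_i/n$. Sums over $\mathcal S$ count repetitions. Write $m=n/K$ and $w_i=n/(N\pi_i)$, and define
$$
G_n(\varphi)=\frac1n\sum_{i\in\mathcal S}w_i\,a(Z_i,\varphi(X_i)),\qquad
\hat\mu=\frac1n\sum_{i\in\mathcal S}w_iZ_i .
$$
The survey weighted estimating function is $G_n(\varphi)-\theta\hat\mu$. We say that a statistic $\hat G$ has the *invariance property* if
$$
\hat G=G_n(\varphi_N)+o_p(n^{-1/2}). \tag{2.2}
$$
For a plug-in statistic $\hat G=G_n(\hat\varphi)$, this is equation (2.8) of Zhao and Wu (2023). Allowing arbitrary $\hat G$ covers every first step and every further bias correction.

### 2.2. Follow-up samples and generalized empirical likelihood

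A *follow-up design* draws finitely many further units, one at a time. The choice of the next unit and the decision to stop may depend on the frame, all incomes observed so far, and auxiliary random numbers. Let $B_k$ be the number of follow-up draws in domain $k$. Let $\mathcal D(B,D)$ be the class of designs such that, for every assignment of incomes,
$$
E\sum_kB_k\le B,\qquad \max_kB_k\le D .
$$
A statistic may use both samples, the frame and the random numbers.

Let $\hat\varphi(k)$ be the weighted $\tau$-quantile of the main sample in domain $k$, taken to be zero if that sample is empty. Given $\hat G$, define the corrected estimating functions
$$
\psi_i^*(\theta)=w_i\psi(Z_i,X_i,\theta,\hat\varphi)+\hat G-G_n(\hat\varphi),\qquad i\in\mathcal S .
$$
Their mean is $\hat G-\theta\hat\mu$, which vanishes at $\hat\theta=\hat G/\hat\mu$.

As in Newey and Smith (2004), let $\rho$ be concave on an open interval containing zero and twice continuously differentiable near zero, with $\rho'(0)=\rho''(0)=-1$. The GEL ratio statistic is
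$$
\mathrm{LR}(\theta)=2\sup_v\sum_{i\in\mathcal S}\{\rho(v\psi_i^*(\theta))-\rho(0)\},
$$
where $v$ ranges over the values for which the sum is defined.

## 3. Main Results

Limits are taken as $n\to\infty$, with $\tau$, $\lambda\in(0,1)$ and $0<c_1\le c_2$ fixed. We use the following conditions.

- **R1.** $K\to\infty$, $m/\log K\to\infty$ and $n/N\le(\log n)^{-4}$.
- **R2.** $c_1\le N\pi_i/n\le c_2$ for every unit.
- **R3.** There are distribution functions $F_1,\dots,F_K$ on $[0,1]$, with densities between $\lambda$ and $1/\lambda$, such that
$$\max_k\|F_{Nk}-F_k\|_\infty\le\epsilon:=(\log K/M)^{1/2}.$$
- **R4.** $0\le B=o(n)$, and either $D=\infty$ or $m\le D\le M(\log n)^{-4}$.

Condition R1 makes the first step uniformly consistent but imposes no rate on it. Condition R2 corresponds to A7(ii) of Zhao and Wu (2023) and allows informative sampling. The tolerance in R3 is met with probability tending to one if incomes are generated independently from the $F_k$. By (2.1), an error in a quantile changes $\int a\,dF_k$ by at most its square divided by $2\lambda$, so the usual quadratic remainder bound holds.

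Let $\mathcal P$ be the class of populations satisfying R3 on the given frame. Probabilities refer to the sampling design, and $o_p$ and $O_p$ statements are uniform over $\mathcal P$. Unless they depend on an exponent $\beta$ or an integer $j$ named in a statement, the positive constants $c$ and $C$ depend only on $\tau,\lambda,c_1,c_2$.

### 3.1. Lower bounds and minimax rates

The first theorem applies to an arbitrary follow-up design. We use the convention $e^{-x/0}=0$.

**Theorem 3.1.** *Suppose that R1–R3 hold. Consider follow-up designs and numbers $x=x_n$ and $I=I_n$ such that, for every assignment of incomes,*
$$
Ke^{-x/m}+E\sum_{k=1}^Ke^{-x/B_k}\le I. \tag{3.1}
$$
*Assume that $x/m\to\infty$, $x/M\to0$ and $x^2(1+I)=o(mn)$. Put $r_*=x^{-1}(1+I)^{-1/2}$. Then, for all large $n$, every statistic $\hat G$ satisfies*
$$
\sup_{\mathcal P}\Pr\{|\hat G-G_n(\varphi_N)|\ge cr_*\}\ge1/4 .
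$$
*If also $\sqrt n\,r_*\to\infty$, then for all large $n$ every estimator $\tilde\theta$ satisfies $\sup_{\mathcal P}\Pr\{|\tilde\theta-\theta_N|\ge cr_*\}\ge1/4$.*

To optimize over designs, define
$$
\ell=\log\frac n{m+B},\qquad s=m\ell,\qquad s'=s+D\log(e+B/D),\qquad
r_n=\frac1{\sqrt{s(s+B)}}+\frac1{s'},
$$
with $s'=\infty$ when $D=\infty$.

**Theorem 3.2.** *Suppose that R1–R4 hold. The following statements hold for all large $n$.*

*(a) For every design in $\mathcal D(B,D)$ and every statistic $\hat G$,*
$$\sup_{\mathcal P}\Pr\{|\hat G-G_n(\varphi_N)|\ge cr_n\}\ge1/4 .$$
*If $\sqrt n\,r_n\to\infty$, the same bound holds for $|\tilde\theta-\theta_N|$, for every estimator $\tilde\theta$.*

*(b) There are a design in $\mathcal D(B,D)$ and a statistic $\hat G$ such that*
$$\sup_{\mathcal P}E\{\hat G-G_n(\varphi_N)\}^2\le Cr_n^2 .$$
*The design has a fixed number of draws, ignores the observed incomes, and gives every unit the same expected number of draws. Moreover, $\hat\theta-\theta_N=O_p(n^{-1/2}+r_n)$.*

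**Corollary 3.1.** *Suppose that R1–R4 hold and that $K\asymp n^\beta$ with $1/2<\beta<1$. Let*
$$\Lambda_n=\min\Big\{\frac{B\log n}{K},\ \frac{D\log n}{\sqrt n}\Big\}.$$

*(a) Some design in $\mathcal D(B,D)$ admits a statistic with the invariance property (2.2) if and only if $\Lambda_n\to\infty$.*

*(b) Some design in $\mathcal D(B,D)$ admits an estimator with $\tilde\theta-\theta_N=O_p(n^{-1/2})$ if and only if $\liminf\Lambda_n>0$.*

**Remark 3.1.** In the setting of Corollary 3.1, the required follow-up can be smaller than the number of domains. It must nevertheless be able to sample some domains far more deeply than the main survey does. Neither resource can replace the other. Theorem 3.2 also shows that adapting the follow-up to observed incomes improves the minimax error by at most a constant factor.

### 3.2. Hypothesis testing

**Theorem 3.3.** *Suppose that R1–R3 hold and that $\hat G$ has the invariance property (2.2). Then $\hat\theta=G_n(\varphi_N)/\hat\mu+o_p(n^{-1/2})$, and $\mathrm{LR}(\theta_N)$ converges in distribution to $\chi^2_1$, uniformly over $\mathcal P$.*

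**Corollary 3.2.** *Under R1–R3, the conclusions of Theorem 3.3 hold for the design and statistic of Theorem 3.2(b) with $B=K$ and $D=\infty$.*

**Remark 3.2.** With no follow-up, $r_n\asymp1/(m\log K)$, so invariance is attainable exactly when $K=o(\sqrt n\log K)$. For this parameter, changing the estimating equations extends the range $K=o(\sqrt n)$ only by a logarithm. Changing the design extends it to all of R1, and the resulting estimator is asymptotically equivalent to the one that knows every domain quantile.

## 4. Derivation of the Correction Term

We approximate $h$ by polynomials, whose values at $F(z)$ can be estimated without bias. For an integer $d\ge2$, let $\nu$ be the largest odd integer with $4\nu-2\le d$. Let $\mathcal T_\nu$ be the Chebyshev polynomial of degree $\nu$, and put
$$
R(y)=\frac{\mathcal T_\nu(y/2)}{\nu y/2},\qquad
W_d(y)=\frac{R(y)^4}{\int_{-1}^1R^4},\qquad
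P_d(u)=\int_{-1}^{\tau-u}(\tau-u-y)W_d(y)\,dy .
$$
Then $W_d$ is an even polynomial, and $P_d(u)=\sum_{j\le d}p_{dj}u^j$ has degree at most $d$.

Take $T\ge d$ independent equal-probability draws from domain $k$, and let $Y(z)$ be the number of sampled incomes not exceeding $z$. With $(y)_j$ denoting the falling factorial, define
$$
L_d=\int_0^1\sum_{j=0}^dp_{dj}\frac{(Y(z))_j}{(T)_j}\,dz .
$$
This is an affine function of the order statistics. Its expectation does not depend on $T$:
$$
EL_d=A(F_{Nk})+b_k(d),\qquad b_k(d)=\int_0^1(P_d-h)(F_{Nk}(z))\,dz .
$$
Write $\bar b(d)=K^{-1}\sum_kb_k(d)$. Given degrees $d_0<d_1<\dots<d_q$, we construct
$$\hat G=\hat G_0+\hat G_1+\dots+\hat G_q. \tag{4.1}$$

*The main sample.* Independently retain each draw of a unit $i$ with probability $c_1w_i$. Let $n_k'$ be the number retained in domain $k$. Given these counts, the retained incomes are independent equal-probability draws within domains. Compute $L_{d_0}$ in domain $k$, call it $L_{d_0,k}$, and set
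$$
\hat G_0=E(\hat G_0'\mid\mathcal S),\qquad
\hat G_0'=\frac1{c_1n}\sum_{k:\,n_k'\ge c_1m/2}n_k'L_{d_0,k}.
$$
The conditional expectation averages over the retention step only. For equal probabilities one may take $c_1=1$, and every draw is retained.

*The follow-up sample.* At level $l\ge1$, select $J_l$ domains by simple random sampling without replacement. Make $T_l\ge d_l$ equal-probability draws with replacement in each. We call $T_l$ the *take*. Let $\hat G_l$ be the average of $L_{d_l}-L_{d_{l-1}}$ over the selected domains, with both statistics computed from the same draws.

Each level replaces the current approximation bias by that of a higher degree. Random selection of domains makes this replacement design-unbiased without any model linking the domains.

## 5. Survey Designs

### 5.1. A rate-optimal two-stage design

For a sufficiently small constant $\gamma>0$, let
$$
d_0=\lceil\sqrt{\gamma s}\,\rceil,\qquad d_l=2^ld_0,\qquad
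\omega_l=2^{-l}+\frac1{\log n},\qquad T_l=d_l^2,\qquad
J_l=\Big\lfloor\frac{B\omega_l}{4d_l^2}\Big\rfloor .
$$
Use all levels $l\ge1$ for which $J_l\ge1$ and $T_l\le D/4$. These are the levels $1,\dots,q$ for some $q\ge0$.

If $J_{q+1}\ge1$, the cap $D$ has stopped the construction. In that case put
$$d_*=\big\lceil\{\gamma D\log(e+B/D)\}^{1/2}\big\rceil .$$
If also $d_*>d_q$, add a final level with degree $d_*$, take $\lfloor D/2\rfloor$ and $\lfloor B/D\rfloor$ domains. All levels are drawn independently. This is the design of Theorem 3.2(b).

### 5.2. Designs with few distinct takes

The usual self-weighting two-stage design, considered in Section 5.3 of Zhao and Wu (2023), uses one take for all selected clusters. Call a follow-up a *$j$-take design* if every $B_k$ lies in a nonrandom set consisting of zero and at most $j$ positive integers. The set may depend on $n$.

**Theorem 5.1.** *Suppose that R2 and R3 hold, that $M\ge n$, and that $K\asymp n^\beta$ with $0<\beta<1$. Fix an integer $j\ge0$.*

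*(a) If $\beta<1-2^{-j-1}$, some $j$-take design with $o(n)$ draws admits a statistic with the invariance property (2.2).*

*(b) If $\beta>1-2^{-j-1}$, no $j$-take design in $\mathcal D(n,\infty)$ admits an estimator with $\tilde\theta-\theta_N=O_p(n^{-1/2})$.*

The first-step error has order $n^{-(1-\beta)/2}$. The critical rate is therefore $n^{-1/4}$ with no follow-up, $n^{-1/8}$ with one take, $n^{-1/16}$ with two, and so on.

## 6. Discussion

For within-domain Lorenz ordinates, the first-step rate needed for invariance depends on how the sample is distributed over domains. The follow-up in Corollary 3.2 changes each unit's expected number of draws by a factor $1+o(1)$, yet it replaces the fourth-root condition by $m/\log K\to\infty$. Conditions on first-order inclusion probabilities alone do not detect this difference.

The results are worst-case statements over $\mathcal P$, and they determine rates but not constants. The least favourable densities oscillate near the quantile, so smoother classes may need smaller follow-ups. When $\Lambda_n$ stays bounded away from zero and infinity, invariance fails, but other calibrations of root-$n$ inference are not ruled out. We have not treated unequal domain sizes, unbounded incomes, main samples without replacement, efficient computation of $\hat G_0$ under unequal probabilities, or finite-sample performance.

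## Appendix. Technical Details and Proofs

We first give four lemmas. Set $h'(u)=-I(u<\tau)$ and $h^{(j)}=0$ for $j\ge2$, and write
$$\delta(d)=d^{-2}+\epsilon d^{-1}.$$

**Lemma A1.** *For $d\ge2$, $j\ge0$ and $u\in[0,1]$,*
$$|P_d^{(j)}(u)-h^{(j)}(u)|\le C^{j+1}d^{\,j-1}(1+d|u-\tau|)^{-2}.$$

*Proof.* We have $\nu\le d\le10\nu$. Since $\nu$ is odd, $|\mathcal T_\nu(\sin\vartheta)|=|\sin\nu\vartheta|$. Hence $|R(y)|\ge2/\pi$ for real $|y|\le1/\nu$, and $\int_{-1}^1R^4\ge c/\nu$.

For $y\in[-1,1]$ and $\zeta\in\mathbb C$,
$$|\mathcal T_\nu((y+\zeta)/2)|\le e^{C\nu|\zeta|}.$$
For $|\zeta|\le1/2$, this holds because $\mathcal T_\nu=\cos(\nu\arccos)$, and on the disc of radius $3/4$ the function $\arccos$ is Lipschitz and real at real points. For $|\zeta|>1/2$, it follows from $|\mathcal T_\nu(v)|\le(1+2|v|)^\nu$.

Taking $y=0$ and applying the maximum principle bounds $R$ by a constant on the disc of radius $1/\nu$. Thus $|R(y+\zeta)|\le Ce^{C\nu|\zeta|}/(1+\nu|y+\zeta|)$ in all cases. Since $1+\nu|y|\le(1+\nu|y+\zeta|)e^{\nu|\zeta|}$,
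$$|W_d(y+\zeta)|\le C\nu(1+\nu|y|)^{-4}e^{C\nu|\zeta|}.$$
Cauchy's estimate on a circle of radius $i/\nu$, or the choice $\zeta=0$ when $i=0$, gives
$$|W_d^{(i)}(y)|\le C^{i+1}\nu^{i+1}(1+\nu|y|)^{-4}.$$
As $P_d''(u)=W_d(\tau-u)$, this proves the claim for $j\ge2$.

Put $v=|u-\tau|$. Because $W_d$ is even and integrates to one on $[-1,1]$,
$$
P_d(u)-h(u)=\int_v^1(y-v)W_d(y)\,dy,\qquad |P_d'(u)-h'(u)|=\int_v^1W_d(y)\,dy .
$$
The bound on $W_d$ now gives the cases $j=0,1$. $\square$

**Lemma A2.** *Suppose that R3 holds. For $T\ge d$ independent equal-probability draws from domain $k$, let $\bar a$ be the sample mean of $a(Z,\varphi_N(k))$. Then*
$$|b_k(d)|\le C\delta(d),\qquad E(L_d-\bar a)^2\le C\delta(d)^2e^{Cd^2/T}.$$

*Proof.* By R3, the set $\{z\in[0,1]:|F_{Nk}(z)-\tau|\le y\}$ has length at most $2(y+\epsilon)/\lambda$. Therefore
$$
\int_0^1\frac{dz}{(1+d|F_{Nk}(z)-\tau|)^2}
\le\int_0^\infty\frac{2d}{(1+dy)^3}\,\frac{2(y+\epsilon)}\lambda\,dy\le C(d^{-1}+\epsilon). \tag{A.1}
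$$
Lemma A1 with $j=0$ gives the first claim.

Fix $z$ and put $u=F_{Nk}(z)$. Let $e_j$ be the $j$th elementary symmetric polynomial in the $T$ variables $I(Z_i\le z)-u$. The integrand of $L_d$ is the symmetric multi-affine polynomial in the indicators whose restriction to the diagonal is $P_d$. Expanding it about $(u,\dots,u)$ shows that it equals
$$\sum_{j\le d}P_d^{(j)}(u)\,e_j/(T)_j .$$
Also, $z<\varphi_N(k)$ exactly when $u<\tau$. Hence (2.1) gives $\bar a=\int_0^1\{h(u)+h'(u)e_1/T\}\,dz$.

The $e_j$ are orthogonal, with $Ee_j^2=\binom Tj\{u(1-u)\}^j$. The difference between the two integrands thus has second moment
$$
\sum_{j=0}^d\frac{\{P_d^{(j)}(u)-h^{(j)}(u)\}^2\{u(1-u)\}^j}{j!\,(T)_j}
\le\frac{Ce^{Cd^2/T}}{d^2(1+d|u-\tau|)^4},
$$
by Lemma A1 and $(T)_j\ge(T/e)^j$. Minkowski's integral inequality and (A.1) complete the proof. $\square$

**Lemma A3.** *Suppose that R2 and R3 hold and that $2\le d_0\le c_1m/2$. The statistic (4.1) satisfies*
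$$\hat G-G_n(\varphi_N)=\bar b(d_q)+\sum_{l=0}^q\mathcal E_l,$$
*where $|\bar b(d_q)|\le C\delta(d_q)$ and, for a constant $C_0$,*
$$
E\mathcal E_0^2\le CK^{-1}\delta(d_0)^2e^{C_0d_0^2/m}+Ce^{-cm},
$$
$$
E\mathcal E_l=0,\qquad E\mathcal E_l^2\le CJ_l^{-1}\delta(d_{l-1})^2e^{C_0d_l^2/T_l}\qquad(l\ge1).
$$

*Proof.* Define $\mathcal E_0=\hat G_0-G_n(\varphi_N)-\bar b(d_0)$ and $\mathcal E_l=\hat G_l-\bar b(d_l)+\bar b(d_{l-1})$. The decomposition follows by telescoping, and Lemma A2 bounds $\bar b(d_q)$.

For $l\ge1$, the variable $\mathcal E_l$ is a centred two-stage sample mean. Its variance is at most $J_l^{-1}$ times the largest domain value of $E(L_{d_l}-L_{d_{l-1}})^2$. Subtracting $\bar a$ from both statistics and applying Lemma A2 gives the stated bound.

For $l=0$, let $\bar a_k$ be the mean of $a(Z,\varphi_N(k))$ over the retained draws in domain $k$, taken to be zero if there are none. Put $G'=(c_1n)^{-1}\sum_kn_k'\bar a_k$. Then $E(G'\mid\mathcal S)=G_n(\varphi_N)$. By Jensen's inequality, it suffices to bound the second moment of $\hat G_0'-G'-\bar b(d_0)$. With $b_k=b_k(d_0)$, this variable equals
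$$
\Big\{\sum_k\frac{n_k'b_k}{c_1n}-\bar b(d_0)\Big\}
+\sum_{n_k'\ge c_1m/2}\frac{n_k'(L_{d_0,k}-\bar a_k-b_k)}{c_1n}
-\sum_{n_k'<c_1m/2}\frac{n_k'(\bar a_k+b_k)}{c_1n}.
$$
Each $n_k'$ is binomial with mean $c_1m$.

The first term is a centred mean of $n$ independent variables bounded by $C\delta(d_0)$. Its second moment is at most $C\delta(d_0)^2/n$.

Given the counts, the summands of the second term are independent and centred. Lemma A2 and $E(n_k')^2\le Cm^2$ bound its second moment by $CK^{-1}\delta(d_0)^2e^{C_0d_0^2/m}$.

The third term is bounded by $C$ times the fraction of domains with $n_k'<c_1m/2$. Its second moment is at most $Ce^{-c_1m/8}$ by Chernoff's inequality. $\square$

For the lower bound, fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

**Lemma A4.** *There are constants $t_0,\kappa>0$ with the following property. For every $\sigma\ge1$ there are densities $f_\eta$ on $[0,1]$, indexed by $\eta\in\mathbb R$, with values in $[\lambda,1/\lambda]$ and distribution functions $F_\eta$, such that:*

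*(a) with $t=t_0\tanh\eta$, we have $F_\eta(\tau)=\tau-t$ and*
$$A(F_\eta)-\int a(z,\tau)\,dF_\eta(z)=H(t):=\frac{t^2}2+\frac\kappa{\sigma^2}\chi(\eta)(\cos\sigma\eta-1);$$

*(b) if $\eta$ has density proportional to $e^{-m\eta^2/2}\prod_{i=1}^Tf_\eta(z_i)$, for any $T\ge0$ and $z_1,\dots,z_T\in[0,1]$, then*
$$|E\cos\sigma\eta|^2\le\max\{e^{-\sigma^2/(m+2T)},\,e^{-m}\}.$$

*Proof.* Choose $t_0<\min(\tau,1-\tau)/2$ so that $t_0/(\tau-t_0)$ and $t_0/(1-\tau-t_0)$ are at most $1-\lambda$.

As a function of $t$, $H$ equals $t^2/2$ near $\pm t_0$, so it is smooth on $[-t_0,t_0]$. Also $H(0)=H'(0)=0$, and $|H''-1|\le C\kappa$ uniformly in $\sigma\ge1$. Choose $\kappa$ so that $\lambda\le H''\le1/\lambda$. Then $H'$ is an increasing bijection of $[-t_0,t_0]$. Define
$$
f_\eta(z)=\begin{cases}
1-t/(\tau-t_0),&z<\tau-t_0,\\
1/H''(v),&z=\tau+H'(v),\ |v|\le t_0,\\
1+t/(1-\tau-t_0),&z>\tau+t_0 .
\end{cases}
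$$
This is a density with the required bounds, and $F_\eta(\tau+H'(v))=\tau-t+v$. Its $\tau$-quantile is $\tau+H'(t)$. By (2.1), the difference in (a) equals $\int_0^t(t-v)H''(v)\,dv=H(t)$.

For (b), fix $z$. We can write $f_\eta(z)=(p_+e^\eta+p_-e^{-\eta})/\cosh\eta$, where $p_\pm\ge0$ do not depend on $\eta$. For $0\le y\le1$ we have $|\cosh(\eta+\mathrm iy)|\ge\cosh\eta\cos y$. Hence
$$|f_{\eta+\mathrm iy}(z)|\le f_\eta(z)/\cos y\le e^{y^2}f_\eta(z).$$
The integrand defining $Ee^{\mathrm i\sigma\eta}$ is analytic in this strip and has Gaussian decay. Moving the line of integration to $\mathbb R+\mathrm iy$ gives
$$|Ee^{\mathrm i\sigma\eta}|\le\exp\{-\sigma y+(m+2T)y^2/2\}.$$
Take $y=\min\{1,\sigma/(m+2T)\}$. $\square$

**Proof of Theorem 3.1.** *Step 1: two priors.* Put
$$
\sigma^2=(3+4c_2)x,\qquad \alpha=\tfrac14(1+I)^{-1/2},\qquad g(\eta)=\cos\sigma\eta-e^{-\sigma^2/(2m)} .
$$
Under prior 0, let $\eta_1,\dots,\eta_K$ be independent $N(0,1/m)$ variables. Under prior 1, let them be independent with density $1+\alpha g$ relative to that normal law. This is a valid density because $g$ has mean zero and $|\alpha g|\le1/2$.

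Given the $\eta_k$, generate all incomes independently, using $f_{\eta_k}$ in domain $k$. Let $E_0$ and $E_1$ denote expectation over the prior, the incomes and the design.

Put $\epsilon_k=\|F_{Nk}-F_{\eta_k}\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\Pr(\epsilon_k>y\mid\eta_k)\le2e^{-2My^2}$. Under either prior, the population therefore belongs to $\mathcal P$ with probability at least $1-2/K$.

*Step 2: the data distributions are close.* Let $\mathcal O$ denote all observations and auxiliary random numbers. Given the random numbers, each selection and the stopping decision are functions of earlier observations. The likelihood is thus proportional to the product of $f_{\eta_{X_i}}(Z_i)$ over the distinct observed units.

Under prior 0, the $\eta_k$ are consequently independent given $\mathcal O$. Their posteriors have the form in Lemma A4(b), with $T\le n_k+B_k$, where $n_k$ is the main sample count in domain $k$. The likelihood ratio of the two laws of $\mathcal O$ is
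$$\prod_k(1+\alpha\Delta_k),\qquad \Delta_k=E_0\{g(\eta_k)\mid\mathcal O\},$$
and $E_0\Delta_k=0$.

If $n_k\le2c_2m$, then $m+2T\le(3+4c_2)\max(m,B_k)$. On this event, Lemma A4(b) gives
$$\Delta_k^2\le4(e^{-x/m}+e^{-x/B_k}+e^{-m}).$$
The complementary event has probability at most $e^{-cm}$, and $|\Delta_k|\le2$ always. By (3.1) and R1, $\sum_kE_0\Delta_k^2\le4I+o(1)$.

Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, the Kullback–Leibler divergence satisfies
$$-\sum_kE_0\log(1+\alpha\Delta_k)\le\alpha^2\{4I+o(1)\}\le1/4$$
for large $n$. By Pinsker's inequality, the total variation distance is at most $8^{-1/2}<0.36$.

*Step 3: the target concentrates.* Let $G_n(\tau)$ denote $G_n$ at the constant function $\tau$. It is observable. Put
$$Q=G_n(\varphi_N)-G_n(\tau),\qquad Y_k=\int_\tau^{\varphi_N(k)}\{\tau-F_{Nk}(z)\}\,dz .$$
Given the population, $Q$ has mean $K^{-1}\sum_kY_k$, by (2.1). Since $a$ is 1-Lipschitz in its second argument, the conditional variance of $Q$ is at most $C(nK)^{-1}\sum_k\{\varphi_N(k)-\tau\}^2$.

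We have $|F_{\eta_k}(\varphi_N(k))-\tau|\le\epsilon_k$ and $|F_{\eta_k}(\tau)-\tau|\le|\eta_k|$. The lower bound on the density and the monotonicity of $F_{Nk}$ give
$$
|\varphi_N(k)-\tau|\le(|\eta_k|+\epsilon_k)/\lambda,\qquad 0\le Y_k\le(|\eta_k|+\epsilon_k)^2/\lambda .
$$
Under either prior, the $Y_k$ are independent and identically distributed, and $E(|\eta_k|+\epsilon_k)^4\le Cm^{-2}$. Thus $Q$ has mean $EY_1$ and variance at most
$$C/(nm)+C/(Km^2)=2C/(mn)=o(r_*^2).$$

*Step 4: the means are separated.* Condition on $\eta_1=\eta$. Then
$$E(Y_1\mid\eta)=H(t)+E\{A(F_{N1})\mid\eta\}-A(F_\eta).$$
For $u=F_\eta(z)$, the difference $E\{h(F_{N1}(z))\mid\eta\}-h(u)$ is the expected distance by which $F_{N1}(z)$ passes to the other side of $\tau$. By Hoeffding's inequality, it lies between zero and $\int_{|u-\tau|}^\infty e^{-2My^2}dy$. Integration over $z$ yields $|E(Y_1\mid\eta)-H(t)|\le C/M$. Consequently,
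$$E_1Y_1-E_0Y_1=\alpha\big[E_0\{g(\eta)H(t)\}+O(M^{-1})\big]. \tag{A.2}$$

Since $m\to\infty$ and $\sigma^2/m\to\infty$,
$$E_0\{g(\eta)\chi(\eta)(\cos\sigma\eta-1)\}\to1/2 .$$

To handle the quadratic part of $H$, put $y=\min(1,\sigma/m)$ and $\Gamma=\sigma y$, so that $\Gamma\to\infty$. Shift the line of integration as in Lemma A4 and use $|\tanh(\eta+\mathrm iy)|^2\le C(\eta^2+y^2)$. This gives
$$
\sigma^2|E_0(t^2\cos\sigma\eta)|\le C\sigma^2(m^{-1}+y^2)e^{-\Gamma/2}\le C\Gamma^2e^{-\Gamma/2}\to0 .
$$
Also $\sigma^2e^{-\sigma^2/(2m)}E_0t^2\le(\sigma^2/m)e^{-\sigma^2/(2m)}\to0$.

As $\sigma^2/M\to0$, expression (A.2) equals $\alpha\sigma^{-2}\{\kappa/2+o(1)\}$. This is at least $4c_*r_*$ for a constant $c_*>0$.

*Step 5: testing.* Given $\hat G$, decide between the priors by comparing $\hat G-G_n(\tau)$ with the midpoint of $E_0Y_1$ and $E_1Y_1$. By Step 2, the two error probabilities sum to at least $0.64$. By Steps 3 and 4, an error implies $|\hat G-G_n(\varphi_N)|\ge c_*r_*$, except on an event of probability $o(1)$. Together with Step 1, this gives
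$$\sup_{\mathcal P}\Pr\{|\hat G-G_n(\varphi_N)|\ge c_*r_*\}\ge0.32-o(1),$$
uniformly over $\hat G$.

Finally, apply this bound to $\hat G=\tilde\theta\hat\mu$. Since $0\le\hat\mu\le1/c_1$,
$$|\hat G-G_n(\varphi_N)|\le|\tilde\theta-\theta_N|/c_1+|G_n(\varphi_N)-\theta_N\hat\mu| .$$
The last term is the absolute value of a mean of $n$ bounded, independent, centred variables. It is $O_p(n^{-1/2})$, which is $o_p(r_*)$ when $\sqrt n\,r_*\to\infty$. $\square$

**Proof of Theorem 3.2.** Conditions R1 and R4 imply that $\ell\to\infty$, that $\ell\le\log K$, and that
$$s(s+B)/(mn)\le\ell^2e^{-\ell}\to0. \tag{A.3}$$

(a) First take $x=2s$. We have $e^{-x/y}\le y/x$ for $y\ge0$, and
$$Ke^{-2\ell}=e^{-\ell}(m+B)/m\le1+B/s .$$
Hence (3.1) holds with $I=1+2B/s$. The other hypotheses of Theorem 3.1 follow from R1 and (A.3). This choice gives $r_*\ge c\{s(s+B)\}^{-1/2}$, which suffices for those $n$ with $(s')^2>s(s+B)$.

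For the remaining $n$, the cap $D$ is finite, and we take $x=s'$. Since $D\ge m$, Bernoulli's inequality gives
$$s'/m\ge\ell+\log(1+B/m)=\log K,$$
so $Ke^{-x/m}\le1$. The function $y\mapsto y^{-1}e^{-x/y}$ increases on $(0,x]$, and $x\ge D$. Therefore
$$E\sum_ke^{-x/B_k}\le(B/D)e^{-x/D}\le1 .$$
Thus (3.1) holds with $I=2$. Here $x/m\ge\ell$, $x/M\le C(\log n)^{-3}$, and $x^2=o(mn)$ by (A.3). Theorem 3.1 applies with $r_*\ge c/s'$. In both cases $r_*\ge cr_n$.

(b) Use the design of Section 5.1. Choose $\gamma$ so that, for large $n$,
$$C_0d_0^2/m\le\ell,\qquad C_0d_*^2/\lfloor D/2\rfloor\le\tfrac12\log(e+B/D),$$
the second requirement applying when $D$ is finite. Since $\log K=o(m)$ and $B/D\le K$, we have $d_0=o(m)$ and $d_*=o(D)$. Every level selects $o(K)$ domains. The construction is therefore well defined.

If $J_l\ge1$, then $4^l\le n$. Hence $q\le\log n$ and $\sum_{l=1}^q\omega_l\le2$. Levels $1,\dots,q$ use at most $B/2$ draws in total and at most $D/3$ in any domain. The possible final level uses at most $B/2$ in total and $D/2$ in any domain. The design thus belongs to $\mathcal D(B,D)$. Its other stated properties follow from the construction.

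By R1, $\epsilon d_0\le C(m/M)^{1/2}\log K\le C/\log n$. It follows that
$$\delta(d_l)\le C\omega_l/(d_0d_l),\qquad l\ge0. \tag{A.4}$$
Lemma A3, (A.3) and R1 give
$$
E\mathcal E_0^2\le\frac{Ce^\ell}{Ks^2}+Ce^{-cm}
=\frac{Cm}{(m+B)s^2}+Ce^{-cm}\le\frac C{s(s+B)} .
$$
If $q\ge1$, then $B\ge cs$, and $J_l\ge B\omega_l/(8d_l^2)$ for $l\le q$. Independence of the levels, (A.4) and $\delta(d_{l-1})\le4\delta(d_l)$ give
$$
E\Big(\sum_{l=1}^q\mathcal E_l\Big)^2\le\frac C{Bd_0^2}\sum_{l=1}^q\omega_l\le\frac C{s(s+B)} .
$$
It remains to bound the bias and the possible final level.

Suppose that $J_{q+1}=0$. Then $B\omega_q\le2B\omega_{q+1}<32d_q^2$. By (A.4), both $B\delta(d_q)^2$ and $s\,\delta(d_q)^2$ are at most $C/s$. The squared bias is therefore at most $C/\{s(s+B)\}$.

Suppose instead that $J_{q+1}\ge1$. Then $d_{q+1}^2>D/4$, so $d_q^2\ge c(s+D)$ and $B\ge4d_{q+1}^2>D$. Also $d_q^2\le\max(d_0^2,D)$. Conditions R1 and R4 give $\epsilon\max(d_q,d_*)\le C$. The bias is thus at most $C/\max(d_q,d_*)^2\le C/s'$ in absolute value. If the final level is used, Lemma A3 bounds its variance by
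$$
C\,\frac DB\,\frac{(e+B/D)^{1/2}}{(s+D)^2}\le\frac C{\{(s+D)\log(e+B/D)\}^2}\le\frac C{(s')^2}.
$$

These estimates prove the mean squared error bound. By R3, the population mean is at least $\lambda/2-\epsilon$, so $1/\hat\mu=O_p(1)$. Since $G_n(\varphi_N)-\theta_N\hat\mu=O_p(n^{-1/2})$, the rate for $\hat\theta$ follows. $\square$

**Proof of Corollary 3.1.** Here $s\le m\log n=o(\sqrt n)$, and
$$
\frac1{\sqrt n\,r_n}\asymp\min\Big\{\Big(\frac{s^2}n+\frac{B\ell}K\Big)^{1/2},\ \frac{s+D\log(e+B/D)}{\sqrt n}\Big\}. \tag{A.5}
$$
Both $\ell$ and $\log(e+B/D)$ are at most $\log n$ for large $n$. Along any subsequence, (A.5) is therefore bounded if $\Lambda_n$ is bounded, and tends to zero if $\Lambda_n$ does. Theorem 3.2(a) gives both necessity statements.

Conversely, suppose that $\liminf\Lambda_n>0$. If $B\le K\log n$, then $\ell\asymp\log n$. Otherwise $B\ell/K\ge\log n$. If $D\le\sqrt n\log n$, then $B/D$ exceeds a fixed positive power of $n$, so $\log(e+B/D)\asymp\log n$. Otherwise the second entry in (A.5) is at least $\log n$.

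Hence (A.5) is at least a constant multiple of $\min\{\Lambda_n,\Lambda_n^{1/2},(\log n)^{1/2}\}$. Theorem 3.2(b) gives both sufficiency statements. $\square$

**Proof of Theorem 3.3.** The claim about $\hat\theta$ follows from $1/\hat\mu=O_p(1)$. For the second claim, consider any sequence of populations in $\mathcal P$. The $\tau$-quantile $\xi_k$ of $F_k$ lies in $[\lambda\tau,1-\lambda(1-\tau)]$, and $|\varphi_N(k)-\xi_k|\le\epsilon/\lambda$.

Fix a small $y>0$. The two sums
$$\sum_{i\in\mathcal S}w_iI(X_i=k)\{I(Z_i\le\xi_k\pm y)-\tau\}$$
have bounded independent terms and variances at most $Cm$. For large $n$, their means have signs $\pm$ and absolute values at least $m\lambda y/2$. By Bernstein's inequality, a union bound and $\log K=o(m)$, all $2K$ sums have the signs of their means with probability tending to one. Hence
$$\max_k|\hat\varphi(k)-\varphi_N(k)|=o_p(1).$$

Put $\psi_i^0=w_i\psi(Z_i,X_i,\theta_N,\varphi_N)$. The Lipschitz property of $a$ and (2.2) yield
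$$
\max_{i\in\mathcal S}|\psi_i^*(\theta_N)-\psi_i^0|=o_p(1),\qquad
n^{-1/2}\sum_{i\in\mathcal S}\{\psi_i^*(\theta_N)-\psi_i^0\}=o_p(1).
$$
The $\psi_i^0$ are bounded, centred, independent and identically distributed.

Their variance $V_n$ is bounded away from zero. To see this, note that in domain $k$ the function $z\mapsto\psi$ has slope $1-\theta_N$ below $\varphi_N(k)$ and slope $-\theta_N$ above it. One of these has modulus at least $1/2$, on an interval whose length is bounded below. Since $\psi^2$ has bounded variation,
$$\int\psi^2\,dF_{Nk}\ge\lambda\int_0^1\psi^2\,dz-C\epsilon\ge c .$$
Condition R2 then gives $V_n\ge c$.

Let $U_n=n^{-1/2}\sum_{i\in\mathcal S}\psi_i^0$. By Lindeberg's theorem, $U_n/V_n^{1/2}$ converges in distribution to $N(0,1)$. Taylor's theorem gives, uniformly for $v$ in bounded sets,
$$
\sum_{i\in\mathcal S}\{\rho(vn^{-1/2}\psi_i^*(\theta_N))-\rho(0)\}=-vU_n-v^2V_n/2+o_p(1).
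$$
Concavity confines the maximizing $v$ to a set of order $O_p(1)$. Therefore $\mathrm{LR}(\theta_N)=U_n^2/V_n+o_p(1)$. $\square$

**Proof of Corollary 3.2.** We have $B=K=o(n)$ and $nr_n^2\le n/(sK)=1/\ell\to0$. Apply Theorems 3.2(b) and 3.3. $\square$

**Proof of Theorem 5.1.** The assumptions imply R1, $m\asymp n^{1-\beta}$ and $\epsilon^2\le(\log n)/n$.

(a) If $\beta<1/2$, take $q=0$ and $d_0=\lceil\sqrt m\,\rceil$. Otherwise take $q=j$, and choose $p\in(1,2)$ with $1/2<p^j(1-\beta)<1$. Set
$$d_l=\lceil m^{p^l/2}\rceil,\qquad T_l=d_l^2,\qquad J_l=\lfloor n/(T_l\log n)\rfloor .$$
For large $n$, each $J_l\ge1$ and $\sum_{l=1}^qJ_l\le K$. Assign disjoint blocks of a random permutation of the domains to levels $1,\dots,q$. This gives a $j$-take design with at most $jn/\log n$ draws.

In both cases $\epsilon d_q\to0$, so $\delta(d_l)\le Cd_l^{-2}$. Lemma A3 does not require independence between levels. It gives
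$$
\bar b(d_q)=o(n^{-1/2}),\qquad E\mathcal E_0^2=O\{1/(mn)\},\qquad
E\mathcal E_l^2\le C\,\frac{m^{p^{l-1}(p-2)}\log n}n=o(n^{-1}).
$$
The number of levels is fixed, so (2.2) follows.

(b) Choose $p>2$ with $p^j(1-\beta)<1/2$, and put $u_i=m^{p^i}$. At least one of the $j+1$ intervals $(u_i,u_{i+1}]$, $0\le i\le j$, contains none of the allowed takes. For such an $i$, set $x=u_i\log n$.

Then $Ke^{-x/m}\le1$. Domains with $B_k\le u_i$ contribute at most $K/n\le1$ to the sum in (3.1). All other domains have $B_k>u_{i+1}$, and their expected number is at most $n/u_{i+1}$. Hence (3.1) holds with $I=2+n/u_{i+1}$, and
$$x^2(1+I)\le(3u_j^2+nm^{2-p})\log^2n=o(n).$$
Also $x/m\to\infty$ and $x/M\to0$. Theorem 3.1 applies with $\sqrt n\,r_*\to\infty$, which proves the claim. $\square$

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

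Blanchet, J. H. and Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Proceedings of the Winter Simulation Conference*, 3656–3667.

Bravo, F., Escanciano, J. C. and Van Keilegom, I. (2020). Two-step semiparametric empirical likelihood inference. *Annals of Statistics* 48, 1–26.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association* 83, 1184–1186.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Creutzig, J., Dereich, S., Müller-Gronbach, T. and Ritter, K. (2009). Infinite-dimensional quadrature and approximation of distributions. *Foundations of Computational Mathematics* 9, 391–429.

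Escanciano, J. C. and Terschuur, J. R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56, 607–617.

Giles, M. B. and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification* 7, 497–525.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61, 2835–2885.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Jochmans, K. and Weidner, M. (2018). Inference on a distribution from noisy draws. arXiv:1803.04991.

Koltchinskii, V. and Zhilova, M. (2018). Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767.

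Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1269–1283.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* 72, 219–255.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Zhao, P., Haziza, D. and Wu, C. (2020). Survey weighted estimating equation inference with nuisance functionals. *Journal of Econometrics* 216, 516–536.

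Zhao, P. and Wu, C. (2023). Augmented two-step estimating equations with nuisance functionals and complex survey data. arXiv preprint, February 2023.
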